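# Un-Expected Bernstein Without the Bernstein Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PAC-Bayes bound of Mhammedi, Grünwald and Guedj multiplies the KL complexity by a stability term $V_n$, which compares the final posterior with predictors trained on either half of the sample. They control this term through a Bernstein condition. We ask for which problems $V_n$ can be made to vanish, and show that the answer is: every learnable problem with a bounded loss. Any learning algorithm can be converted into one whose loss function converges under every distribution, and for which $V_n\to0$. The conversion is proper, uses no shared randomness, and preserves the KL bound. It also preserves the worst-case rate, up to a constant factor and an additive $\omega_n/\sqrt n$ with $\omega_n\to\infty$ arbitrarily slowly. We then determine when more is possible. The rate $n^{-1/2}$ can be kept exactly when no distribution has two optimal loss functions. For countable domains, and for compact continuous problems, $V_n$ can vanish uniformly over distributions exactly when the problem is convex-like.

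## 1 Introduction

Classical PAC-Bayesian bounds control the generalization gap by a term of order $\sqrt{L_n\cdot\mathrm{KL}/n}$, where $L_n$ is the training error. Mhammedi, Grünwald and Guedj [1] (MGG from now on) exchanged $L_n$ for a stability term $V_n$. This is the mean squared difference, on each half of the sample, between the losses of the final posterior and those of a predictor trained on the other half. The later split-kl bound [2] uses the same differences. The exchange improves the order of the complexity term when $V_n\to0$, and MGG obtain this from a Bernstein condition.

A Bernstein condition with positive exponent forces the optimal loss function to be unique. If two hypotheses tie, then empirical risk minimization (ERM) chooses between them at random on each half, and $V_n$ does not vanish. Another algorithm might do better. For stability under the change of a single point, Shalev-Shwartz et al. [3] proved that a stable algorithm exists whenever learning is possible at all. We ask the corresponding question for the notion of MGG: *which learnable problems can be learned with $V_n\to0$, and at what cost?* Two runs on disjoint data must now arrive at the same loss function. Spreading the posterior over rival hypotheses does not help, since $V_n$ includes the posterior variance.

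We show that all learnable problems can be learned in this way (Theorem 2). Apart from a constant factor, the cost in excess risk is an additive term just above $n^{-1/2}$, which does not depend on the complexity of the problem. We characterize the problems for which this cost can be avoided (Theorem 3), and those for which $V_n$ can vanish at a distribution-free rate (Theorem 5). The starting point is that learnability itself implies a weak Bernstein condition: the near-optimal loss functions have small metric entropy, even if uniform convergence fails (Theorem 6).

Earlier results on agreement between runs need more structure. Caponnetto and Rakhlin [4] show that ERM over a Donsker class is stable under $o(\sqrt n)$ additional points, ties included. Kur et al. [5] and Eaton et al. [6] treat independent samples, using strongly convex losses and averages of predictors. The closest work is that of Hopkins, Impagliazzo and Ye [7] on approximate replicability in binary classification. Their guarantees are uniform over distributions, but their general agnostic learner is improper and shares a random seed between runs. They also show, by a topological argument related to [8], that some shared randomness is necessary. Theorem 2 shows that both the seed and improperness can be dispensed with, for every bounded loss, if agreement is required under each distribution separately. Theorem 5 identifies the obstruction to uniform agreement as a lack of convexity.

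**Contents.** Section 2 gives the setting and a simplified statement. Section 3 contains the main results, and Section 4 illustrates them. Section 5 explains the link with the Bernstein condition. The main theorem is proved in Section 6, and the remaining proofs are in the appendices.

## 2 Problem Setting, Background, and Simplified Version of the Result

**Setting and Notation.** Let $\mathcal Z$ and $\mathcal H$ be standard Borel spaces, and let $\ell:\mathcal H\times\mathcal Z\to[0,1]$ be Borel. The data $Z_1,\dots,Z_n$ are i.i.d. with law $\mathbf D$. We write $L(h)$ and $L_n(h)$ for the risk and the empirical risk, $L^*:=\inf_hL(h)$, and $\bar L(h):=L(h)-L^*$. These quantities, and the loss function $\ell_h$, extend to distributions on $\mathcal H$ by averaging. The norm $\|\cdot\|$ is that of $L_2(\mathbf D)$, and $\|f\|_n^2:=\frac1n\sum_if(Z_i)^2$.

A *learning algorithm* $P$ maps samples to distributions on $\mathcal H$, and $P_n:=P(Z_{\le n})$. Algorithms are universally measurable, as are all infima over $\mathcal H$ below. Expectations include the draw of $h\sim P_n$.

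An algorithm $A$ has *rate* $(\epsilon_n)$ if $\mathbb E\,\bar L(A(Z_{\le n}))\le\epsilon_n$ for all $n$ and all $\mathbf D$. The problem is *learnable* if some algorithm has a rate tending to $0$. We call a rate *regular* if
$$\epsilon_1\ge1,\qquad \epsilon_n\downarrow0,\qquad \sqrt n\,\epsilon_n\ \text{ is nondecreasing}.$$
In particular $\epsilon_n\ge n^{-1/2}$. Every learnable problem has a regular rate: make the rate nonincreasing with $\epsilon_1\ge1$, and then replace it by $\max_{j\le n}\sqrt{j/n}\,\epsilon_j$.

The set of *optimal loss functions* is
$$K_{\mathbf D}:=\{f\text{ in the }L_2(\mathbf D)\text{-closure of }\{\ell_h:h\in\mathcal H\}\ :\ \mathbb E f(Z)=L^*\}.$$
We say that $\mathbf D$ has a *tie* if $K_{\mathbf D}$ has more than one element.

**The Stability Term.** Let $n=2m$, and let $P,Q$ be learning algorithms. Put $g_1:=\ell_{Q(Z_{\le m})}$ and $g_2:=\ell_{Q(Z_{>m})}$. The term used in the experiments and in the Bernstein analysis of MGG is
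$$V_n:=\frac1n\,\mathbb E_{h\sim P_n}\Big[\sum_{i\le m}(\ell_h-g_2)^2(Z_i)+\sum_{j>m}(\ell_h-g_1)^2(Z_j)\Big].$$
Limits involving $V_n$ are taken along even $n$. For a prior $P_0$, their bound [1, Theorem 3 and Remark 5] gives, up to constants and with probability at least $1-\delta$,
$$L(P_n)-L_n(P_n)\ \lesssim\ \sqrt{\frac{V_n\,(\mathrm{KL}(P_n\|P_0)+\iota_n)}n}+\frac{\mathrm{KL}(P_n\|P_0)+\iota_n}n+\sqrt{\frac{\iota_n}n},\tag{1}$$
where $\iota_n$ is of order $\ln\frac1\delta+\ln\ln n$. Since the halves are independent, every fixed function $f$ satisfies
$$\mathbb EV_n\le2\,\mathbb E\|\ell_h-f\|_n^2+2\,\mathbb E\|g_1-f\|^2.\tag{2}$$

The following is a simplified form of Theorem 2.

**Corollary 1.** *Every learnable problem has an algorithm $P$ whose excess risk tends to $0$ uniformly over distributions and which, with $Q=P$, satisfies $\mathbb EV_n\to0$ under every distribution.*

## 3 Main Results

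**Theorem 2. [Main Theorem]** *Let $A$ have a regular rate $(\epsilon_n)$ with $\sqrt n\,\epsilon_n\to\infty$. There is a learning algorithm $P$ with the following properties.*

*(a) It has rate $125\,\epsilon_n$.*

*(b) For every $\mathbf D$ there is an $f_{\mathbf D}\in K_{\mathbf D}$ such that, for $h\sim P_n$,*
$$\mathbb E\|\ell_h-f_{\mathbf D}\|^2\to0\qquad\text{and}\qquad\mathbb E\|\ell_h-f_{\mathbf D}\|_n^2\to0.$$
*Consequently $\mathbb EV_n\to0$ with $Q=P$.*

*(c) Suppose that $\mathbb E\,\mathrm{KL}(A(Z_{\le k})\|P_0)\le\kappa_k$ for all $k$ and all distributions, with $\kappa_k$ nondecreasing. Then $\mathrm{KL}(P_n\|P_0)\le\kappa_n$ on every sample.*

Any regular rate meets the assumption once we add $\omega_n/\sqrt n$ to it, where $\omega_n\uparrow\infty$ and $\omega_n/\sqrt n\downarrow0$. This gives Corollary 1.

**Effect on the Bound.** If $\kappa_n=o(n)$, then under every distribution the first two terms of (1) are $o\big(\sqrt{(\mathrm{KL}(P_n\|P_0)+\iota_n)/n}\big)$ in probability. The corresponding term of a classical bound has no such gain when $L^*>0$.

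**Online Estimators.** MGG also allow $Z_j$ to be predicted from $Z_{<j}$ for $j>m$, and $Z_i$ from $Z_{>i}$ for $i\le m$. Each of these predictors is trained on at least $m$ points that are independent of its test point. Part (b) therefore makes that version of $V_n$ vanish too.

**The Price of Stability.** The assumption $\sqrt n\,\epsilon_n\to\infty$ is needed exactly when there are ties.

**Theorem 3.** *Suppose that the problem has a regular rate $(\epsilon_n)$.*

*(a) Some algorithm $P=Q$ has rate $12\,\epsilon_n$ and satisfies $\mathbb EV_n\to0$ under every distribution without a tie.*

*(b) Suppose that $\mathbf D$ has a tie, and that $\mathbb E[V_n+\bar L(P_n)+\bar L(Q_m)]\to0$ under $\mathbf D$. Then every rate $(\rho_n)$ of $P$ satisfies $\sqrt n\,\rho_n\to\infty$ along even $n$.*

**Distribution-Free Rates.** The speed of convergence in Theorem 2(b) depends on $\mathbf D$. Whether it has to is decided by the following approximate form of Fan's convexity condition [9].

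**Definition 4.** The problem is *convex-like* if, for all $h_1,h_2\in\mathcal H$, all finite $F\subseteq\mathcal Z$ and all $\gamma>0$, some $h\in\mathcal H$ satisfies $\ell_h\le\frac12(\ell_{h_1}+\ell_{h_2})+\gamma$ on $F$.

**Theorem 5.** *(a) If some $P,Q$ satisfy $\sup_{\mathbf D}\mathbb E[V_n+\bar L(P_n)]\to0$, then the problem is convex-like.*

*(b) Conversely, let the problem be convex-like, with a regular rate $(\epsilon_n)$. Assume either that $\mathcal Z$ is countable, or that $\mathcal H$ is a compact metric space and $\ell$ is continuous in $h$. For any choice of $1\le k=k(n)\le n/2$, there are $P,Q$ with*
$$\sup_{\mathbf D}\mathbb E[V_n+\bar L(P_n)+\bar L(Q_m)]\le C\,(\epsilon_k+k/n),$$
*where $C$ is a universal constant.*

## 4 Examples

**Two Hypotheses.** Let $\mathcal Z=\mathcal H=\{0,1\}$ and $\ell_h(z)=|h-z|$. Under a fair coin, the ERMs of the two halves disagree with probability tending to $1/2$, and then $V_n=1/2$. The familiar remedy, as in Hodges' estimator, is to choose $h=0$ unless $h=1$ wins by $\omega_n/\sqrt n$. Theorem 2 obtains the same effect when there are infinitely many optimal loss functions, possibly none of them attained, and ERM may fail to learn.

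**Linear Classifiers.** Halfspaces in $\mathbb R^d$ with the 0-1 loss have rate $O(\sqrt{d/n})$. Theorem 2 gives a learner that outputs halfspaces, has rate $O((\sqrt d+\omega_n)/\sqrt n)$, and satisfies $\mathbb EV_n\to0$ with no assumption on the noise or the features. Pure label noise produces a tie, so $\omega_n$ cannot be bounded. Taking $F=\{(x,0),(x,1)\}$ shows that the problem is not convex-like, so the convergence cannot be uniform.

**Convex Problems.** For $\epsilon_n=O(n^{-1/2})$, Theorem 5(b) gives the order $n^{-1/3}$. This cannot be improved in general. Extend the first example to $\mathcal H=[0,1]$, let $p$ be the bias of the coin, and suppose that the expected excess risk at sample size $n$ is at most $\rho\le1/8$ for all $p$.

Then $\mathbb Eh$ rises by at least $1/2$ between $p=\frac12-2\rho$ and $p=\frac12+2\rho$. The Cramér–Rao inequality gives $\operatorname{Var}h\gtrsim1/(n\rho^2)$ at some intermediate $p$. Since $g_1,g_2$ are i.i.d., $\operatorname{Var}h\le2\mathbb E\|\ell_h-g_1\|^2+\mathbb E\|g_1-g_2\|^2\le8\,\mathbb EV_n$. Hence $\rho+\sup_p\mathbb EV_n\gtrsim n^{-1/3}$.

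## 5 Theoretical Motivation: Learnability Implies a Weak Bernstein Condition

The $(\beta,B)$-Bernstein condition asks that $\|\ell_h-f\|^2\le B\,\bar L(h)^\beta$ for all $h$ and a single optimal $f$. In a general learnable problem, the loss class need not even be totally bounded. For instance, take $\ell_h(z)=\sum_iz_ih_i^2$, with $h$ in the unit ball of sequence space and $z$ a sequence of fair bits [3]. The near-optimal part of the class, however, is always small.

**Theorem 6.** *Suppose that the problem has a regular rate $(\epsilon_n)$. Fix $\mathbf D$ and $n$. If $N\ge2$ hypotheses have excess risk at most $\epsilon_n$, and their loss functions are pairwise at least $r$ apart in $L_2(\mathbf D)$, then*
$$\min\Big\{r\sqrt{\tfrac{\ln N}n},\ r^2\Big\}\le C\,\epsilon_n,$$
*where $C$ is a universal constant.*

For $\epsilon_n=\sqrt{d/n}$ and $r^2>C\epsilon_n$, this reads $\ln N\lesssim d/r^2$, which is tight for $r\le1/2$. Take $h\in\{\pm1\}^M$ and $\ell_h(x,y)=\frac12+r\,y\,h_x$ on $[M]\times\{\pm1\}$, with $M\asymp d/r^2$. ERM has rate $O(r\sqrt{M/n})$. Under the uniform distribution all hypotheses are optimal, and $e^{\Omega(M)}$ of them are pairwise $r$ apart.

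**Corollary 7. [Weak Bernstein Condition]** *In a learnable problem, $K_{\mathbf D}$ is nonempty and compact for every $\mathbf D$. If $\bar L(h_j)\to0$, then a subsequence of $(\ell_{h_j})$ converges to an element of $K_{\mathbf D}$. Hence there is a function $\chi_{\mathbf D}$, tending to $0$ at $0$, with*
$$\min_{f\in K_{\mathbf D}}\|\ell_h-f\|^2\le\chi_{\mathbf D}(\bar L(h))\qquad\text{for all }h.$$

Both proofs are in Appendix A. Bernstein conditions with a general modulus [10] or with several minimizers [11] have been used as assumptions, and ties are a known obstacle to fast rates [12]. Corollary 7 says that the condition obtained by making both relaxations always holds. What remains is to select one element of $K_{\mathbf D}$ consistently.

## 6 Detailed Analysis

Throughout, $A$ has a regular rate $(\epsilon_n)$ and $X_h:=L^*-\ell_h$. We first control the behavior of a hypothesis on its own training points. We then show how to break ties, and finally prove Theorem 2.

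For $n\ge2$, let $A^\circ$ run $A$ on $\lfloor n/2\rfloor$ points drawn with replacement from the sample. For $n=1$, let $A^\circ=A$. The first proposition is a quantitative form of the converse lemma of [3], which also runs the learner on a resample.

**Proposition 8. [Resampling]** *For all $\mathbf D$ and $n$, we have $0\le L^*-\mathbb E\inf_hL_n(h)\le6\epsilon_n$. For $h\sim A^\circ(Z_{\le n})$,*
$$\mathbb E\bar L(h)\le12\epsilon_n,\qquad\mathbb EL_n(h)\le L^*+2\epsilon_n.$$
*Moreover, for independent uniform signs $\sigma_i$,*
$$\mathbb E\sup_h\frac1n\sum_{i=1}^n(1+\sigma_i)X_h(Z_i)\le12\epsilon_n.\tag{3}$$

**Proof.** Let $B_n:=\mathbb E\sup_h\sum_{i\le n}X_h(Z_i)\ge0$, with $B_0=0$. We prove $B_n\le6n\epsilon_n$ by induction. All claims are trivial for $n=1$.

For $n\ge2$, put $k=\lfloor n/2\rfloor$. Regularity gives $\epsilon_k\le\sqrt3\,\epsilon_n$ and $k\epsilon_k\le n\epsilon_n/\sqrt2$. The guarantee of $A$, applied to the empirical distribution, yields $\mathbb EL_n(h)\le\mathbb E\inf L_n+\epsilon_k\le L^*+2\epsilon_n$. It also yields
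$$B_n-n\epsilon_k\le\mathbb E\sum_{i\le n}X_h(Z_i).$$
Condition on the drawn indices, which form a set $I$ with $|I|\le k$. The sum over $I$ has expectation at most $B_{|I|}$. Every other point is independent of $h$ and contributes the expectation of $-\bar L(h)$. Therefore
$$B_n+(n-k)\,\mathbb E\bar L(h)\le n\epsilon_k+\max_{j\le k}B_j\le\big(\sqrt3+6/\sqrt2\big)n\epsilon_n\le6n\epsilon_n.$$
This completes the induction and bounds the excess risk. Finally, the left side of (3) equals $2\,\mathbb EB_T/n$, where $T$ is the number of positive signs. ∎

Distances need not converge uniformly over $\mathcal H$. They do converge for hypotheses that are good both on the sample and in the population.

**Proposition 9. [Distances Generalize]** *Let $g:\mathcal Z\to[0,1]$ be fixed, and let $h$ be random, with any dependence on the sample. Then*
$$\big|\mathbb E\|\ell_h-g\|_n^2-\mathbb E\|\ell_h-g\|^2\big|\le2\,\mathbb E[L(h)+L_n(h)-2L^*]+48\epsilon_n.$$

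**Proof.** We symmetrize with an offset, in the manner of [13]. Fix a sign and put $\psi_h:=\pm\frac12(\ell_h-g)^2$. Introduce a ghost sample, swap each $Z_i$ with its ghost at random, and split the supremum in two. This gives
$$\mathbb E\sup_h\Big\{\frac1n\sum_i(\psi_h+X_h)(Z_i)+\int(X_h-\psi_h)\,d\mathbf D\Big\}\le2\,\mathbb E\sup_h\frac1n\sum_i(\sigma_i\psi_h+X_h)(Z_i).$$
We have $|\psi_h-\psi_{h'}|\le|X_h-X_{h'}|$ pointwise. Thus, for any bounded $c$ and any $z$,
$$\sup_{h,h'}\{c(h)+c(h')+\psi_h(z)-\psi_{h'}(z)\}\le\sup_{h,h'}\{c(h)+c(h')+X_h(z)-X_{h'}(z)\}.$$
This is the usual contraction step. It lets us replace $\sigma_i\psi_h$ by $\sigma_iX_h$, one index at a time. By (3), the resulting bound is at most $24\epsilon_n$. Evaluating the first supremum at the random $h$, for both signs, proves the claim. ∎

We will steer $A$ by reweighting its data. For $\|u\|_\infty\le1/2$, let $\mathbf D_u$ have density $1+u-\int u\,d\mathbf D$ with respect to $\mathbf D$. The risk and the optimal risk under $\mathbf D_u$ are
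$$L^u(h)=L(h)+\operatorname{Cov}(\ell_h,u),\qquad\Phi(u):=\inf_hL^u(h),$$
where covariances are taken under $\mathbf D$. From each of $k$ independent pairs $(Z,Z')$, keep $Z$ with probability $\frac12(1+u(Z)-u(Z'))$, and keep $Z'$ otherwise. We call the kept points the *$u$-tilted sample*, and write $\hat\Phi(u)$ for the infimum of the empirical risk on it. For $\|a\|_\infty\le1$ and $0<\lambda\le1/2$, put
$$s(a):=\min_{f\in K_{\mathbf D}}\operatorname{Cov}(f,a),\qquad s_\lambda(a):=\frac{\Phi(\lambda a)-L^*}\lambda.$$

**Proposition 10. [Tilts]** *(a) The kept points are i.i.d. with law $\mathbf D_u$. If $\|u\|_\infty\le1/4$, then given the kept points, each discarded point has density at most $1+4\|u\|_\infty$ with respect to $\mathbf D$.*

*(b) We have $\Phi(u)-6\epsilon_k\le\mathbb E\hat\Phi(u)\le\Phi(u)$ and $\operatorname{Var}\hat\Phi(u)\le1/(4k)$.*

*(c) The functions $s$ and $s_\lambda$ are 1-Lipschitz for $\|\cdot\|_\infty$. Also $s_\lambda(a)\le s(a)$, and $s_\lambda(a)\to s(a)$ as $\lambda\downarrow0$.*

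**Proof.** The pair (kept, discarded) has density $1+u(z)-u(z')$ with respect to $\mathbf D^2$, which gives (a). Part (b) follows from Proposition 8 and the variance bound for functions with bounded differences.

In (c), the Lipschitz property is immediate. Approximating any $f\in K_{\mathbf D}$ by loss functions gives $s_\lambda\le s$. For the limit, choose $h_\lambda$ with $L^{\lambda a}(h_\lambda)\le\Phi(\lambda a)+\lambda^2$. Then $\bar L(h_\lambda)\to0$ and $\operatorname{Cov}(\ell_{h_\lambda},a)\le s_\lambda(a)+\lambda$. Corollary 7 gives $\liminf s_\lambda(a)\ge s(a)$. ∎

A generic direction $a$ has a unique minimizer in $K_{\mathbf D}$, as in Mazur's theorem on differentiability of convex functions [14]. But a fixed direction can fail for some $\mathbf D$, and two runs cannot share a random one. The next lemma lets each run find the same good direction by itself. It uses the principle that closed conditions can be decided in the limit by tests with a shrinking margin [15].

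**Lemma 11. [Key Result: Consistent Tie-Breaking]** *Let $J_k\to\infty$. There is a randomized estimator $\hat a_k$, based on $2k$ points and taking at most $J_k!$ values, each a function $\mathcal Z\to[0,1]$, with the following property. For every $\mathbf D$ there is a function $a_{\mathbf D}$ such that*

*(a) $f\mapsto\operatorname{Cov}(f,a_{\mathbf D})$ has a unique minimizer $f_{\mathbf D}$ on $K_{\mathbf D}$;*

*(b) $\|\hat a_k-a_{\mathbf D}\|_\infty\to0$ in probability.*

**Proof.** Let $\varphi_1,\varphi_2,\dots$ list the indicators of a countable algebra generating the Borel sets, each infinitely often. Define
$$\delta_1:=\tfrac14,\qquad\delta_{j+1}:=\frac{\delta_j}{2j(j+1)},\qquad\tau_j:=\frac{\delta_j}j.$$
The numbers $j\delta_j$ at least halve at each step, so $\sum_{l>j}l\delta_l\le\tau_j$.

*The direction.* Start with $a_0=0$. At stage $j$, form the functions and integers
$$a_{j,i}:=a_{j-1}+i\delta_j\varphi_j,\qquad N_{j,i}:=\lceil s(a_{j,i})/\tau_j\rceil,\qquad0\le i\le j+1.$$
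Set $a_j:=a_{j,i}$ for the smallest $i\in\{1,\dots,j\}$ that minimizes $2N_{j,i}-N_{j,i-1}-N_{j,i+1}$. All these functions take values in $[0,1]$. Whatever the later choices, they move $a_j$ by at most $\tau_j$ in the supremum norm. Let $a_{\mathbf D}:=\lim a_j$.

*Uniqueness.* The function $t\mapsto s(a_{j-1}+t\varphi_j)$ is concave, with slopes in $[-\frac14,\frac14]$. The $j$ numbers $2s(a_{j,i})-s(a_{j,i-1})-s(a_{j,i+1})$ therefore sum to at most $\delta_j/2$, and one of them is at most $\tau_j$. Rounding changes each by at most $2\tau_j$. Hence
$$2s(a_j)-s(a_j+\delta_j\varphi_j)-s(a_j-\delta_j\varphi_j)\le5\tau_j.$$
Let $f,f'\in K_{\mathbf D}$ both minimize the covariance with $a_{\mathbf D}$. Their covariances with $a_j$ are at most $s(a_j)+2\tau_j$, so
$$\delta_j\operatorname{Cov}(f,\varphi_j)\ge s(a_j+\delta_j\varphi_j)-s(a_j)-2\tau_j,$$
$$-\delta_j\operatorname{Cov}(f',\varphi_j)\ge s(a_j-\delta_j\varphi_j)-s(a_j)-2\tau_j.$$
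Adding these, and also exchanging $f$ and $f'$, gives $|\operatorname{Cov}(f-f',\varphi_j)|\le9/j$. Every indicator recurs infinitely often, and $f-f'$ has mean zero. So $f-f'$ integrates to zero over each set of the algebra, and $f=f'$ almost everywhere.

*Estimation.* Put $\theta:=\epsilon_k^{1/3}$. If $\theta>1/2$, return $0$. Otherwise run $J_k$ stages of the construction with $s$ replaced by
$$\hat s(a):=\frac{\hat\Phi(\theta a)-\hat\Phi(0)}\theta-\theta.$$
There are at most $J_k!$ possible results. Proposition 10(b) gives $\mathbb E|\hat\Phi(u)-\Phi(u)|\le7\theta^3$. By Markov's inequality, for each fixed $a$ and with probability at least $1-14\theta$,
$$s_\theta(a)-2\theta\le\hat s(a)\le s_\theta(a)\le s(a).$$
Thus $\hat s(a)$ approaches $s(a)$ *from below*. The ceiling function is left-continuous, so $\lceil\hat s(a)/\tau_j\rceil=\lceil s(a)/\tau_j\rceil$ with probability tending to $1$, even if $s(a)/\tau_j$ is an integer.

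The first $j$ stages of the exact construction involve finitely many fixed directions. With probability tending to $1$ the estimator reproduces all these stages, and then $\|\hat a_k-a_{\mathbf D}\|_\infty\le2\tau_j$. Since $j$ is arbitrary, (b) follows. ∎

It remains to choose the strength of the tilt. It must be much larger than the learning rate, or $A$ can ignore it. Yet it must cost no more than the learning rate. These demands are compatible because the cost is a second difference of $\Phi$, which can be estimated.

**Proof of Theorem 2.** Put $k:=\lfloor n/6\rfloor$, $\epsilon:=\epsilon_k$, and
$$J:=\Big\lfloor\tfrac14\min\{\sqrt k\,\epsilon,\ \epsilon^{-1/2}\}\Big\rfloor.$$
Then $J\to\infty$ and $J\le k^{1/4}$. If $k=0$ or $J=0$, use $A^\circ$. Otherwise we have $\epsilon\le\frac1{16}$, $2J\epsilon\le\frac12\sqrt\epsilon$ and $n\le6.25k$, so that $\epsilon\le2.5\epsilon_n$. The algorithm uses three disjoint blocks of $2k$ points.

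1. From the first block, compute $\hat a$ by Lemma 11, with $J$ stages.
2. From the second block, compute $\hat\Delta_j:=2\hat\Phi(j\epsilon\hat a)-\hat\Phi(0)-\hat\Phi(2j\epsilon\hat a)$ for $0\le j\le J$. Let $\hat\jmath$ be the largest $j$ with $\hat\Delta_j\le13\epsilon$. It exists because $\hat\Delta_0=0$.
3. Put $u:=\hat\jmath\,\epsilon\,\hat a$, and draw $h$ by running $A^\circ$ on the $u$-tilted sample of the third block.

The posterior $P_n$ is the conditional law of $h$ given the data. It is a mixture of outputs of $A$ on at most $n$ i.i.d. draws from finitely supported distributions. Convexity of the KL divergence gives (c).

*Excess risk.* Condition on $\hat a$, and define $\Delta_j$ like $\hat\Delta_j$, with $\Phi$ in place of $\hat\Phi$. Let $\xi$ be the largest absolute deviation from its mean among the at most $2J+1$ values of $\hat\Phi$ in step 2. By Proposition 10(b),
$$\mathbb E\xi\le\sqrt{\frac{2J+1}{4k}}\le\frac\epsilon{4\sqrt J},\qquad|\hat\Delta_j-\Delta_j|\le12\epsilon+4\xi.\tag{4}$$
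Hence $\mathbb E\Delta_{\hat\jmath}\le26\epsilon$. Let $R:=L^u(h)-\Phi(u)\ge0$. Proposition 8 gives $\mathbb ER\le12\epsilon$. Since $L=2L^u-L^{2u}$,
$$\bar L(h)\le2\Phi(u)+2R-\Phi(2u)-\Phi(0)=2R+\Delta_{\hat\jmath}.$$
Thus $\mathbb E\bar L(h)\le50\epsilon\le125\epsilon_n$, which proves (a).

*Convergence in the population.* Fix $\mathbf D$ and $j\ge1$. By Proposition 10(c) and Lemma 11(b),
$$\Delta_j/\epsilon=2j\big(s_{j\epsilon}(\hat a)-s_{2j\epsilon}(\hat a)\big)\to0\quad\text{in probability}.$$
By (4), $j$ passes the test of step 2 with probability tending to $1$. So $\hat\jmath\to\infty$ in probability. When $\hat\jmath\ge1$, the inequalities $L(h)\ge L^*$ and $s_\lambda\le s$ give
$$\operatorname{Cov}(\ell_h,\hat a)\le s(\hat a)+\frac R{\hat\jmath\,\epsilon}.$$
It follows that $\operatorname{Cov}(\ell_h,a_{\mathbf D})\le s(a_{\mathbf D})+o(1)$ and $\bar L(h)=o(1)$, both in probability. By Corollary 7 and Lemma 11(a), any deterministic sequence of loss functions with these two properties converges to $f_{\mathbf D}$. Hence $\|\ell_h-f_{\mathbf D}\|^2\to0$ in probability, and by boundedness also in expectation.

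*Convergence on the sample.* By Proposition 9, it suffices to show that $\mathbb EL_n(h)\le L^*+o(1)$. There are three kinds of points.

- *Points outside the third block.* The tilt $u$ lies in a fixed set of at most $(J+1)!$ functions. Imagine running step 3 for all of them in advance. The resulting hypotheses are independent of these points. By Hoeffding's maximal inequality, the expected average loss of the selected one is at most $\mathbb EL(h)+\sqrt{\ln((J+1)!)/k}=L^*+o(1)$.
- *Kept points.* By Proposition 8, their expected average loss is at most $\mathbb E\Phi(u)+2\epsilon\le L^*+(J+2)\epsilon=L^*+o(1)$.
- *Discarded points.* Given $u$ and the kept points, they are independent of $h$. By Proposition 10(a), their expected loss is at most $\mathbb EL(h)+4J\epsilon=L^*+o(1)$.

This proves both limits in (b). Inequality (2) with $f=f_{\mathbf D}$, together with Jensen's inequality for $g_1$, gives $\mathbb EV_n\to0$. ∎

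## 7 Conclusion and Future Work

The stability that the un-expected Bernstein bound rewards can be achieved in every learnable problem. Ties determine whether it is compatible with the rate $n^{-1/2}$, and convexity determines whether it can be uniform. Our construction needs the values of empirical minima and is not designed to be efficient. It also keeps the original prior, so it does not address whether the informed priors of MGG can reduce the KL term at the same time.

## References

[1] Z. Mhammedi, P. D. Grünwald, and B. Guedj. PAC-Bayes un-expected Bernstein inequality. *NeurIPS*, 2019.

[2] Y.-S. Wu and Y. Seldin. Split-kl and PAC-Bayes-split-kl inequalities for ternary random variables. *NeurIPS*, 2022.

[3] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.

[4] A. Caponnetto and A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. *JMLR*, 2006.

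[5] G. Kur, E. Putterman, and A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. *NeurIPS*, 2023.

[6] E. Eaton, S. Goel, M. Hussing, M. Kearns, A. Roth, S. Sengupta, and J. Sorrell. Model agreement via anchoring. arXiv:2602.23360, 2026.

[7] M. Hopkins, R. Impagliazzo, and C. Ye. Approximate replicability in learning. arXiv:2510.20200, 2025.

[8] Z. Chase, S. Moran, and A. Yehudayoff. Stability and replicability in learning. *FOCS*, 2023.

[9] K. Fan. Minimax theorems. *PNAS*, 1953.

[10] T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid, and R. C. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.

[11] Y. Klochkov and N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. *NeurIPS*, 2021.

[12] N. A. Mehta and R. C. Williamson. From stochastic mixability to fast rates. *NeurIPS*, 2014.

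[13] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[14] R. R. Phelps. *Convex Functions, Monotone Operators and Differentiability*. Springer, 1993.

[15] A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 1994.

[16] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[17] G. Debreu. Market equilibrium. *PNAS*, 1956.

## A Proofs for Section 5

We use Sudakov minoration for Bernoulli processes [16, Chapter 5]: if $t_1,\dots,t_N\in[-1,1]^n$ are pairwise at Euclidean distance at least $b$, then
$$\mathbb E\max_j\langle\sigma,t_j\rangle\ge c\min\{b\sqrt{\ln N},\,b^2\},$$
for a universal $c>0$.

**Proof of Theorem 6.** Let $h_1,\dots,h_N$ be the hypotheses, and let $M$ be the minimum in the statement. We may assume $r^2\ge64\epsilon_n$, so that $nr^2\ge64$. We may also assume $N\le e^{nr^2/32}$, because keeping only $\lfloor e^{nr^2/32}\rfloor$ hypotheses reduces $M$ by a factor of at most $8$.

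By the multiplicative Chernoff bound, all pairwise squared empirical distances are at least $r^2/2$, except with probability at most $N^2e^{-nr^2/8}\le e^{-4}$. By Chebyshev's inequality, each $h_j$ satisfies $L_n(h_j)\le L^*+3\epsilon_n$ with probability at least $15/16$. By Markov's inequality, with probability at least $3/4$ this holds for at least $3N/4\ge\sqrt N$ of them. Both properties therefore hold on an event of probability at least $1/2$.

Let $Y:=\mathbb E_\sigma\sup_h\frac1n\sum_i(1+\sigma_i)X_h(Z_i)$. On that event, minoration applied to these hypotheses gives $Y\ge c'M-3\epsilon_n$, for a universal $c'>0$. In all cases, $Y\ge-\epsilon_n-|L_n(h_1)-L(h_1)|$. By (3),
$$12\epsilon_n\ge\mathbb EY\ge c'M/2-4\epsilon_n.\qquad∎$$

**Proof of Corollary 7.** Suppose that $\bar L(h_j)\to0$ and that $(\ell_{h_j})$ has no Cauchy subsequence. Then it has an infinite $r$-separated subsequence for some $r>0$. This contradicts Theorem 6 for any $n$ with $C\epsilon_n<r^2$.

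So a subsequence converges, and its limit lies in $K_{\mathbf D}$. Every sequence in the closed set $K_{\mathbf D}$ can be approximated by such a sequence $(\ell_{h_j})$, which gives compactness. Finally, let $\chi_{\mathbf D}(\alpha)$ be the supremum of the squared distance from $\ell_h$ to $K_{\mathbf D}$ over all $h$ with $\bar L(h)\le\alpha$. It tends to $0$ by the subsequence property. ∎

## B Proof of Theorem 3

(a) Take $P=Q=A^\circ$, which has rate $12\epsilon_n$. If $K_{\mathbf D}=\{f\}$, then Corollary 7 gives $\mathbb E\|\ell_h-f\|^2\to0$. Propositions 8 and 9 give the same limit on the sample, and (2) concludes.

(b) Under $\mathbf D$, the expected average loss of $h\sim P_n$ on the second half is at most $\mathbb EL(Q_m)+\sqrt{2\mathbb EV_n}=L^*+o(1)$. Apply Proposition 9 to that half, conditionally on the first half, with $g=g_1$. We get $\mathbb E\|\ell_h-g_1\|^2\to0$, and symmetrically $\mathbb E\|\ell_h-g_2\|^2\to0$.

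Let $\bar g_n:=\mathbb Eg_1$. Since $g_1,g_2$ are i.i.d., $2\mathbb E\|g_1-\bar g_n\|^2=\mathbb E\|g_1-g_2\|^2\to0$. Thus $\mathbb E\|\ell_h-\bar g_n\|^2\to0$.

Take distinct $f,f'\in K_{\mathbf D}$, put $a:=f-f'$, and fix $t>0$. For large $n$, let $\mathbb E_\pm$ refer to data from $\mathbf D_{\pm ta/\sqrt n}$. The likelihood ratios with respect to $\mathbf D^n$ have second moment at most $e^{t^2}$. By Cauchy–Schwarz, $\mathbb E_\pm\|\ell_h-\bar g_n\|\to0$, where the norm is still that of $L_2(\mathbf D)$. Comparing $h$ with $f'$ under the positive tilt, and with $f$ under the negative one, gives
$$2\rho_n\ge\frac t{\sqrt n}\Big(\mathbb E_+\operatorname{Cov}(\ell_h-f',a)+\mathbb E_-\operatorname{Cov}(f-\ell_h,a)\Big)=\frac t{\sqrt n}\big(\|a\|^2+o(1)\big).$$
Since $t$ is arbitrary, $\sqrt n\,\rho_n\to\infty$. ∎

## C Proof of Theorem 5

(a) We use the fixed-point argument for market equilibria [17]. Fix a finite set $F$, a function $g=\frac12(\ell_{h_1}+\ell_{h_2})$, and $0<\theta<1$. Write $|\cdot|_F$ for the maximum norm on $F$. For a distribution $q$ on $F$, let $\mathbf D(q):=(1-\theta)q+\theta\,\mathrm{Unif}(F)$.

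With probability tending to $1$, uniformly in $q$, every point of $F$ occurs at least $\theta n/(4|F|)$ times in each half. On that event,
$$\mathbb E_{h\sim P_n}|\ell_h-g_i|_F^2\le4|F|V_n/\theta\qquad(i=1,2).$$
Let $\bar g_q$ be the expectation of $g_1$ under $\mathbf D(q)$. Independence and Jensen's inequality give $\mathbb E|g_1-\bar g_q|_F\le\mathbb E|g_1-g_2|_F$. We can therefore fix an $n$ such that, for all $q$,
$$\mathbb E|\ell_h-\bar g_q|_F\le\theta,\qquad\mathbb E\bar L(h)\le\theta.\tag{5}$$
The mean of $g$ is at least the optimal risk. So (5) gives $\int(\bar g_q-g)\,d\mathbf D(q)\le2\theta$, and hence $\int(\bar g_q-g)\,dq\le4\theta$.

The map $q\mapsto\bar g_q$ is polynomial, hence continuous. By Kakutani's theorem, some $q$ is supported on the maximizers of $\bar g_q-g$ in $F$. For this $q$, we have $\bar g_q\le g+4\theta$ on all of $F$. By (5), some $h$ satisfies $\ell_h\le g+5\theta$ on $F$.

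(b) Iterating Definition 4 shows that, on any finite set, every mixture $\ell_\mu$ is dominated up to any $\gamma>0$ by a single loss function. We define $P$ and $Q$ by the same rule, applied to $N=n$ and $N=m$ points respectively.

Run $A$ on $b=\lfloor N/k\rfloor$ disjoint blocks of size $k$, and let $\mu$ be the average of the outputs. Return an $h$ with $\ell_h\le\ell_\mu+1/N$ on a set $F$ that contains the sample and satisfies $\mathbb E\,\mathbf D(F^c)\le1/N$. Such a choice exists in both cases.

- If $\mathcal Z$ is countable, enumerate it and let $F$ be the shortest initial segment containing the sample. A fresh point falls outside $F$ with probability at most $1/(N+1)$.
- In the compact case, take $F=\mathcal Z$. The finite intersection property gives an $h$ with $\ell_h\le\ell_\mu$ everywhere. The set of such pairs $(\mu,h)$ is compact for weak convergence of $\mu$, so $h$ can be selected measurably.

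In either case $\mathbb E\int(\ell_h-\ell_\mu)_+\,d\mathbf D\le2/N$. Using $L(h)\ge L^*$ and $\mathbb E\bar L(\mu)\le\epsilon_k$, we obtain
$$\mathbb E\bar L(h)\le\epsilon_k+\frac2N,\qquad\mathbb E\int|\ell_h-\ell_\mu|\,d\mathbf D\le\epsilon_k+\frac4N.$$
The function $g:=\mathbb E\ell_\mu$ is the same for both values of $N$, and $\mathbb E\|\ell_\mu-g\|^2\le1/b$. Hence $\mathbb E\|\ell_h-g\|^2=O(\epsilon_k+k/n)$.

Each sample point is independent of all blocks but at most one, so $\mathbb EL_N(h)\le L^*+\epsilon_k+1/b+1/N$. Proposition 9 then gives $\mathbb E\|\ell_h-g\|_N^2=O(\epsilon_k+k/n)$. Inequality (2) with $f=g$ completes the proof. ∎
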